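\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Sto}{\mathrm{Sto}}
\newcommand{\A}{\mathcal{A}}

\title{The Price of Trusting Hidden Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with $K$ actions over $T$ rounds, when side observations are governed by changing feedback graphs that the learner does not see.
\citet{CHK16} showed that the minimax regret is $\Theta(\sqrt{KT})$ for adversarial losses and $\widetilde\Theta(\sqrt{\alpha T})$ for stochastic losses, where $\alpha$ bounds the independence numbers of the graphs.
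We show that for $\alpha\ll K$ no learner is optimal in both cases, and we determine the trade-off up to absolute constants.
Among learners with adversarial regret at most $D$, where $\sqrt{KT}\lesssim D\lesssim T$, the best stochastic regret is
\[
\Theta\Bigl(\sqrt{\alpha T\log(eK/\alpha)}+KT/D\Bigr).
\]
The term $KT/D$ is already necessary for directed graphs with $\alpha=1$ and for undirected graphs with $\alpha=2$.
The upper bound is attained by an efficient algorithm that does not know~$\alpha$.
Without the adversarial constraint, the first term, capped at $T$, is the minimax stochastic regret for all $K$, $\alpha$ and $T$.
\end{abstract}

\section{Introduction}

In online learning, a learner repeatedly picks one of $K$ actions and pays its loss.
Her performance over $T$ rounds is measured by the regret, the amount by which her total loss exceeds that of the best single action.
The achievable regret depends on what she sees after each round.
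It is of order $\sqrt{T\log K}$ if she sees all losses, and of order $\sqrt{KT}$ if she sees only her own \citep{AB09}.

\citet{MS11} described the cases in between by \emph{feedback graphs}: an edge $u\to v$ in the graph of round $t$ means that playing $u$ reveals the loss of $v$.
If the graphs are disclosed and have independence numbers at most $\alpha$, the minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$ \citep[see][]{ACDK15}.
This rate is the same for adversarial and for i.i.d.\ losses, so one algorithm serves both cases.

\citet{CHK16} studied the problem with the graphs \emph{hidden}, so that the learner sees only the losses revealed by her own action.
Here the two cases differ.
An adversary can use the graphs to censor the side observations selectively, and so force $\Omega(\sqrt{KT})$ regret; their proof uses directed graphs with $\alpha\le9$ and needs $T\ge K^2$.
For i.i.d.\ losses that are independent of the graphs, they gave an elimination algorithm with regret $O(\sqrt{\alpha T\log K}\,\log(KT))$.

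These two rates are attained by different algorithms.
One ignores the side observations, and the other trusts them completely.
Yet a learner who cannot see the graphs may well not know whether they depend on the losses.
A vendor who hears from some customers about products he did not offer them, for example, has no direct way to tell whether those who speak up are representative.
He would like to profit from such reports when they are unbiased, and to remain safe when they are not.

\subsection{Our contributions}

We determine, up to absolute constants, to what extent this is possible.

First, we strengthen the lower bound of \citet{CHK16} to a trade-off.
A learner with adversarial regret at most $D\le T/256$ has stochastic regret $\Omega(KT/D)$.
Since the stochastic regret is at most the adversarial one, this contains the $\Omega(\sqrt{KT})$ bound, and extends it to every $T\ge K$.
It also shows that a learner with optimal adversarial regret has worst-case regret $\Omega(\sqrt{KT})$ even on \emph{stochastic} losses.
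The construction needs only $\alpha=1$ for directed graphs and $\alpha=2$ for undirected graphs.

Second, we close the logarithmic gap in their stochastic bound.
We give an algorithm with regret $O(\sqrt{\alpha T\log(eK/\alpha)})$ for arbitrary hidden sequences of directed graphs.
This rate cannot be improved even when the graph is fixed, undirected and known.

Third, we show that the trade-off is tight.
For any $D$ between $\sqrt{KT}$ and $T$, we equip this algorithm with occasional direct checks of the actions.
They keep the adversarial regret at $O(D)$, and add only $O(KT/D)$ to the stochastic bound.
Our algorithms do not know $\alpha$, and use $O(K)$ amortized arithmetic operations per round, apart from a standard bandit subroutine.

\subsection{Additional related work}

For hidden graphs, \citet{LZS18} bounded the Bayesian regret of variants of Thompson sampling by $O(\sqrt{\alpha T\log K})$ in the undirected case and by $O(\sqrt{\alpha T\log K\log(KT)})$ in the directed case.
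These are the best earlier bounds we know of in this model.
They allow $\alpha$ to be the average independence number, which we do not consider.
\citet{LTW20} analyzed UCB and Thompson sampling on a fixed undirected graph.

For disclosed undirected graphs, \citet{EECC23} obtained regret $O(\sqrt{\alpha T\log(eK/\alpha)})$, and \citet{CHZ23} proved a matching lower bound for unions of cliques and large $T$.
The lower bound in Theorem~\ref{thm:sto} is essentially theirs; we include a short proof that covers every horizon.
For disclosed directed graphs, the bounds of \citet{ACDK15} and \citet{ZL19} carry further logarithmic factors.

Algorithms that handle both stochastic and adversarial losses go back to \citet{BS12}.
We use their scheme, also used by \citet{AC16}, of running tests and switching to an adversarial algorithm when one fails.
\citet{EK21}, \citet{RHCS22} and \citet{ITH22} gave best-of-both-worlds guarantees for disclosed graphs.

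The closest result to our trade-off is due to \citet{Lat15}.
He showed that in ordinary bandits, regret $B$ against one favored action forces regret $\Omega(KT/B)$ against another.
Once our graphs are constructed, the proof of Theorem~\ref{thm:lower} follows his change-of-measure argument.
His upper bound is tight for stochastic bandits and loses a logarithmic factor for adversarial ones.
In our problem no action is favored, and the small regret must hold whichever action is best.

\section{Setup and Main Results}

Let $V=\{1,\dots,K\}$, with $K\ge2$, be the set of actions.
Each round $t=1,\dots,T$ has a loss vector $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $V$ that contains all self-loops.
The learner, who knows $K$ and $T$, picks $v_t\in V$, possibly at random.
She then observes the pairs $(v,\ell_t(v))$ for which $v_t\to v$ is an edge of $G_t$, and nothing else.
Her regret is
\[
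R_T=\max_{v\in V}\ \E\Bigl[\sum_{t=1}^T\bigl(\ell_t(v_t)-\ell_t(v)\bigr)\Bigr].
\]
We consider the two settings of \citet{CHK16}.
\begin{itemize}
\item In the \emph{adversarial} setting, the losses and graphs are arbitrary sequences fixed in advance.
\item In the \emph{stochastic} setting, the graphs are fixed in advance, and the loss vectors are then drawn i.i.d.\ from an unknown distribution on $[0,1]^K$.
We write $\mu(v)$ for the mean loss of $v$ and $v^\star$ for a minimizer of $\mu$, and set $\mu^\star=\mu(v^\star)$ and $\Delta_v=\mu(v)-\mu^\star$.
\end{itemize}
The independence number of a graph is the largest size of a set of vertices with no edge, in either direction, between two distinct members.
For a learner $\A$ and $\alpha\in\{1,\dots,K\}$, let $\Adv_\alpha(\A)$ and $\Sto_\alpha(\A)$ be her worst-case regret in the two settings, over graphs with independence numbers at most $\alpha$.
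A stochastic instance is a mixture of adversarial ones, so $\Sto_\alpha(\A)\le\Adv_\alpha(\A)$.

Logarithms are natural, $x_+=\max\{x,0\}$, and $O,\Omega,\Theta$ hide only absolute constants.
We abbreviate
\[
B_\alpha=\sqrt{\alpha T\log(eK/\alpha)} .
\]
This quantity increases with $\alpha$, and $\sqrt T\le B_\alpha\le\sqrt{KT}$.

\subsection{Main results}

The first theorem says that safety against an adversary has a cost on stochastic losses.

\begin{theorem}\label{thm:lower}
Let $0<D\le T/256$. Every learner $\A$ with $\Adv_1(\A)\le D$ satisfies
\[
\Sto_1(\A)\ \ge\ \frac{KT}{10^4D}.
\]
In particular, $\Adv_1(\A)\ge\min\{T/256,\sqrt{KT}/100\}$ for every learner.
Both statements remain true if the worst cases are taken instead over undirected graphs whose vertices can be covered by two cliques.
\end{theorem}

The second theorem gives the minimax stochastic regret when no safety is required.

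\begin{theorem}\label{thm:sto}
Algorithm~\ref{alg:search} satisfies $\Sto_\alpha=O(\min\{T,B_\alpha\})$ for all $\alpha$ simultaneously.
Every learner satisfies $\Sto_\alpha=\Omega(\min\{T,B_\alpha\})$, even when the graph is fixed, undirected and known.
\end{theorem}

The third theorem shows that the cost in Theorem~\ref{thm:lower} is all that has to be paid.

\begin{theorem}\label{thm:upper}
Let $\sqrt{KT}\le D\le T$. Algorithm~\ref{alg:audit} with parameter $D$ satisfies $\Adv_K=O(D)$ and, for all $\alpha$ simultaneously, $\Sto_\alpha=O(B_\alpha+KT/D)$.
\end{theorem}

Let $C\ge1$ be a constant for which Theorem~\ref{thm:upper} gives $\Adv_K\le CD$.
Applying that theorem with parameter $D/C$, and combining it with the two lower bounds, gives the following.

\begin{corollary}\label{cor:frontier}
For all $1\le\alpha\le K$ and $C\sqrt{KT}\le D\le T/256$,
\[
\inf\bigl\{\Sto_\alpha(\A):\ \Adv_\alpha(\A)\le D\bigr\}
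=\Theta\Bigl(\sqrt{\alpha T\log(eK/\alpha)}+\frac{KT}{D}\Bigr).
\]
For $\alpha\ge2$, the same holds when only undirected graphs are allowed.
\end{corollary}

\subsection{Discussion of the results}

Up to constants, Corollary~\ref{cor:frontier} covers every value of $D$ that matters.
For $T\ge K$, no learner has adversarial regret much below $\sqrt{KT}$, and the constraint is void when $D\ge T$.
The restriction to $\alpha\ge2$ for undirected graphs is necessary, since an undirected graph with $\alpha=1$ reveals all losses.

The two ends of the trade-off are far apart when $\alpha$ is a constant.
Optimal adversarial regret makes the stochastic regret $\sqrt{KT}$ rather than $\sqrt{T\log K}$.
Optimal stochastic regret makes the adversarial regret $\min\{T,K\sqrt{T/\log K}\}$ rather than $\sqrt{KT}$.

Our results concern worst-case regret and graphs with self-loops.
We do not address the gap-dependent bounds of \citet{CHK16}, or their extension to graphs without self-loops.

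\section{Lower Bound for Adversarially Safe Learners}\label{sec:lower}

This section describes the environments behind Theorem~\ref{thm:lower}; the calculations are in Section~\ref{sec:proofs}.
As in \citet{CHK16}, we correlate the graph with the loss of one action so that side observations of this action look ordinary.
Their construction changes only the edges entering that action, which is impossible in an undirected graph.
We instead pass the correlation through one hidden variable per action.

The rounds are i.i.d., so we drop the index $t$.
Each action $v$ independently draws a pair $(c(v),\ell(v))\in\{\frac34,1\}\times\{0,1\}$, where we call $c(v)$ its \emph{visibility}.
The graph is then drawn with fresh randomness by one of the following rules, and all self-loops are added.
\begin{itemize}
\item \emph{Directed rule.} Take a uniformly random tournament on $V$. Add each missing edge $u\to v$ independently with probability $2c(u)c(v)-1$.
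\item \emph{Undirected rule.} Color the actions red or blue, uniformly and independently. Join all pairs of equal color, and join each other pair $\{u,v\}$ independently with probability $2c(u)c(v)-1$.
\end{itemize}
The first rule always gives independence number $1$, and the second always gives a graph covered by two cliques.
Under either rule, given all visibilities and losses, and for each fixed $u$,
\begin{equation}\label{eq:edges}
\text{the events $\{u\to v\}$, $v\ne u$, are independent and have probabilities $c(u)c(v)$.}
\end{equation}
(For the undirected rule, condition on the color of $u$.)
The analysis uses no other property of the rules.

Fix $0<\epsilon\le1/64$.
In the environment $\Pr_0$, the visibilities are uniform and independent of the losses, action $1$ has mean loss $\frac12-\epsilon$, and all other actions have mean loss $\frac12$.
Here the graphs are independent of the losses.
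For $w\in\{2,\dots,K\}$, the environment $\Pr_w$ differs from $\Pr_0$ only in the law of $(c(w),\ell(w))$, which is given in Figure~\ref{fig:law}.
Under $\Pr_w$, action $w$ has mean loss $\frac12-2\epsilon$ and is the best action.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cc|c}
 & $c(w)=\frac34$ & $c(w)=1$ & row sum weighted by $c(w)$\\\hline
$\ell(w)=0$ & $\frac14+8\epsilon$ & $\frac14-6\epsilon$ & $\frac7{16}$\\
$\ell(w)=1$ & $\frac14-8\epsilon$ & $\frac14+6\epsilon$ & $\frac7{16}$
\end{tabular}
\caption{The law of $(c(w),\ell(w))$ under $\Pr_w$. Under $\Pr_0$ all four probabilities are $\frac14$. Side observations of $w$ depend only on the last column, which is the same in both environments.}
\label{fig:law}
\end{figure}

\begin{lemma}\label{lem:hide}
The feedback from playing $u\ne w$ has the same law under $\Pr_0$ and $\Pr_w$.
If $P$ and $P'$ are the laws of the feedback from playing $w$ under $\Pr_0$ and $\Pr_w$, then $D_{\mathrm{KL}}(P\,\|\,P')\le534\epsilon^2$.
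\end{lemma}

Take $\epsilon$ of order $D/T$.
A learner with adversarial regret $D$ must tell $\Pr_0$ from every $\Pr_w$.
By the lemma, she must then play each $w$ about $1/\epsilon^2$ times under $\Pr_0$, at a total cost of order $K/\epsilon$, that is, $KT/D$.

\section{An Optimal Algorithm for Stochastic Losses}\label{sec:sto}

In this section we prove the upper bound of Theorem~\ref{thm:sto}, in a stronger form needed for Theorem~\ref{thm:upper}.
Throughout the section $G_t$ may depend on the past.
We require only that it is determined before the learner draws $v_t$, and that $\ell_t$ is independent of the past, $G_t$ and $v_t$ jointly.
When convenient, we imagine that the game continues after its end, with fresh losses and complete graphs.

Elimination algorithms compare each action with the empirically best one, which calls for confidence intervals that hold for all actions at once.
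Algorithm~\ref{alg:search} avoids this by comparing actions with a \emph{threshold} $\theta$, which is a guess of $\mu^\star$.
Let $\epsilon_r=2^{-r}$.
A \emph{node} $(r,\theta)$ at level $r$ stands for the dyadic interval $[\theta,\theta+\epsilon_r)\subseteq[0,1)$.
The algorithm traverses the tree of nodes depth-first, lower half first, and carries along the actions whose mean loss may still be small enough.

\begin{algorithm}[t]
\caption{Threshold search}\label{alg:search}
\begin{algorithmic}
\FOR{$j=0,1,2,\dots$, until $T$ rounds have been played}
\STATE $a\gets\min\{2^j,K\}$, \ $\lambda\gets\log(eK/a)$, \ $h\gets\min\{r\ge0:\epsilon_r\le B_a/T\}$
\STATE Let $n_r=\lceil(\lambda+(h-r)_+)/\epsilon_r^2\rceil$ for $r\ge0$
\STATE Run \textsc{Search}$(V,0,0)$ until the run is aborted
\ENDFOR
\STATE
\STATE \textbf{procedure} \textsc{Search}$(A,r,\theta)$
\STATE $m\gets$ \textsc{BalancedSample}$(A,n_r)$; abort the run if this is unfinished after $13an_r$ rounds
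\STATE $A'\gets\{v\in A: m(v)\le\theta+2\epsilon_r\}$
\IF{$A'\ne\emptyset$}
\STATE \textsc{Search}$(A',r+1,\theta)$, and then \textsc{Search}$(A',r+1,\theta+\epsilon_{r+1})$
\ENDIF
\end{algorithmic}
\end{algorithm}

We call one iteration of the outer loop a \emph{run}, and $a$ its \emph{guess} of $\alpha$.
The actions in $A\setminus A'$ are \emph{discarded} at the node $(r,\theta)$.
No action is discarded at a node with $\theta+\epsilon_r=1$, so the root call never returns.
Every call plays at least one round.
The algorithm is therefore well defined for any losses in $[0,1]$, stochastic or not.

Let $\theta_t\in[0,1)$ be the threshold of the call whose sampling step plays round $t$.
It is known before that round.

\begin{theorem}\label{thm:thresholds}
If all independence numbers are at most $\alpha$, then Algorithm~\ref{alg:search} satisfies
\[
\E\sum_{t=1}^T\bigl(\mu(v_t)-\theta_t\bigr)_+=O(B_\alpha)
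\qquad\text{and}\qquad
T\cdot\E\max_{t\le T}\,(\theta_t-\mu^\star)_+=O(B_\alpha).
\]
\end{theorem}

Adding the two bounds gives $R_T=O(B_\alpha)$.
Since $R_T\le T$, this is the upper bound of Theorem~\ref{thm:sto}.

The procedure \textsc{BalancedSample}$(A,n)$ plays only actions of $A$, and returns the average $m(v)$ of $n$ fresh observations of each $v\in A$.
It is described in Section~\ref{sec:sampler}, and has the following guarantee.

\begin{lemma}\label{lem:sampler}
Conditionally on the history before a call to \textsc{BalancedSample}$(A,n)$:
\begin{enumerate}
\item[(a)] Each action is played at most $n$ times.
\item[(b)] For $v\in A$ and $x>0$, the probability that the call finishes with $m(v)\ge\mu(v)+x$ is at most $e^{-2nx^2}$. The same bound holds for $m(v)\le\mu(v)-x$.
\item[(c)] If all independence numbers are at most $a$ and $n\ge\log(eK/a)$, then the call is unfinished after $13an$ rounds with probability at most $e^{-n}$.
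\end{enumerate}
\end{lemma}

The next lemma describes a single run.
Its first two bounds hold for all graphs, because the run is aborted as soon as sampling is too slow.

\begin{lemma}\label{lem:run}
Consider a run with guess $a$, conditionally on the history before it.
Let $t$ range over the at most $T$ rounds of this run, and let $Z=\max_t(\theta_t-\mu^\star)_+$. Then
\[
T\cdot\E Z\le B_a\qquad\text{and}\qquad \E\sum_t(\mu(v_t)-\theta_t)_+=O(B_a).
\]
If all independence numbers are at most $a$, the run is aborted with probability at most $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
Bound the maximum over runs by the sum over runs.
By Lemma~\ref{lem:run}, both quantities are $O(\E\sum_aB_a)$, where the sum is over the guesses that are reached.
The guess $K$ is used at most once, since by Lemma~\ref{lem:sampler}(a) it is never aborted.

For $a<\alpha$ we have $B_a^2\le B_\alpha^2\,(a/\alpha)(1+\log(\alpha/a))$.
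These guesses are distinct powers of two, so they contribute $O(B_\alpha)$ in total.
Number the remaining guesses $k=0,1,\dots$.
Guess number $k$ lies in $[\alpha,2^{k+1}\alpha]$, so $B_a\le2^{(k+1)/2}B_\alpha$, and it is reached with probability at most $2^{-k}$.
These guesses also contribute $O(B_\alpha)$.
\end{proof}

\subsection{Analysis of a single run}

The sample size $n_r$ has two parts.
The term $(h-r)_+$ protects the best action at coarse levels, where losing it is expensive; it plays the role of the exploration bonus in the MOSS algorithm of \citet{AB09}.
The term $\lambda$ is too small to remove all bad actions, but it leaves only $O(a)$ of them in expectation.
That many can be afforded even if they receive no side observations.

\begin{proof}[Proof of Lemma~\ref{lem:run}]
There are $2^r$ nodes at level $r$, each is visited at most once, and $n_r\ge\lambda4^r$ with $\lambda\ge1$.
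By Lemma~\ref{lem:sampler}(c), under the stated condition the probability of aborting is at most $\sum_{r\ge0}2^re^{-4^r}<1/2$.

If $h=0$ then $T\le B_a$, and the two remaining bounds are trivial.
So let $h\ge1$.
Then $B_a/(2T)<\epsilon_h\le B_a/T$, and hence $a\lambda/\epsilon_h\le2B_a$.
Since $n_r\le2(\lambda+(h-r)_+)/\epsilon_r^2$,
\begin{equation}\label{eq:levels}
\sum_{r\ge0}a\,n_r\epsilon_r\,4^{-(r-h)_+}
\le\frac{2a}{\epsilon_h}\Bigl(\sum_{j\ge0}(\lambda+j)2^{-j}+\sum_{j\ge1}\lambda2^{-j}\Bigr)
\le\frac{10a\lambda}{\epsilon_h}\le20B_a .
\end{equation}

\emph{The thresholds rarely overshoot.}
Suppose that $\mu^\star\le y<\theta_t$.
The nodes whose intervals contain $y$ form a branch from the root.
The node of round $t$ lies to the right of this branch, so some call on the branch has already returned.
A call returns only if its set $A'$ is empty or both of its children have returned.
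Only finitely many calls have been made, so following the branch downward we reach a call with $A'=\emptyset$.
Thus $v^\star$ was discarded at a node whose interval contains $y$.

It follows that $Z$ is at most the total length of the intervals of those nodes with $\theta+\epsilon_r>\mu^\star$ at which $v^\star$ is discarded.
At level $r$, number the nodes with $\theta+\epsilon_r>\mu^\star$ from the left by $i=1,2,\dots$.
Discarding $v^\star$ at the $i$-th of them requires $m(v^\star)>\mu^\star+i\epsilon_r$.
By Lemma~\ref{lem:sampler}(b), this has probability at most $\exp(-2i^2(\lambda+(h-r)_+))\le e^{-2i}e^{-2(h-r)_+}$.
Therefore
\begin{equation}\label{eq:Z}
\E Z\le\sum_{i\ge1}e^{-2i}\sum_{r\ge0}\epsilon_re^{-2(h-r)_+}\le\tfrac16\cdot3\epsilon_h\le\epsilon_h\le B_a/T .
\end{equation}

For the last bound, call a round played at level $r$ \emph{ordinary} if $\mu(v_t)-\theta_t\le6\max\{\epsilon_r,\epsilon_h\}$, and \emph{exceptional} otherwise.

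\emph{Ordinary rounds.}
Those at levels $r\ge h$ contribute at most $6\epsilon_hT\le6B_a$.
An ordinary round at a level $r<h$ has $\mu^\star-6\epsilon_r\le\theta_t\le\mu^\star+Z$.
At most $7+Z/\epsilon_r$ nodes of level $r$ have such a threshold, and by \eqref{eq:Z} this number is at most $8$ in expectation.
Each node plays at most $13an_r$ rounds.
So level $r$ contributes at most $8\cdot13an_r\cdot6\epsilon_r$ in expectation, and by \eqref{eq:levels} the sum over $r<h$ is $O(B_a)$.

\emph{Exceptional rounds.}
There are none at the root.
Fix an action $v$ and a node $(r,\theta)$ with $r\ge1$, and let $x=(\mu(v)-\theta)/\epsilon_r$.
A play of $v$ at this node is exceptional exactly when $x>x_r$, where $x_r=6\cdot2^{(r-h)_+}$; assume this is so.
To be played there, $v$ must have passed the test at the parent node, whose threshold is at most $\theta$.
Its estimate at the parent was then at most $\theta+4\epsilon_r=\mu(v)-(x-4)\epsilon_r$.
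Since $n_{r-1}\ge\lambda/(4\epsilon_r^2)$, $x>6$ and $\lambda\ge1$, the probability of this is at most
\[
e^{-\lambda(x-4)^2/2}\le e^{-\lambda(x-4)}\le e^{-\lambda}e^{5-x}=\frac aK\,e^{4-x}.
\]
By Lemma~\ref{lem:sampler}(a), the plays of $v$ at this node contribute at most $n_r\cdot x\epsilon_r$.
As $\theta$ ranges over level $r$, the values of $x$ are spaced one apart, and $xe^{-x}$ is decreasing for $x\ge1$.
Summing over the nodes of level $r$ and the $K$ actions, the expected contribution is at most
\[
an_r\epsilon_r\sum_{j\ge0}(x_r+j)e^{4-x_r-j}\le an_r\epsilon_r\cdot2x_re^{4-x_r}\le2an_r\epsilon_r4^{-(r-h)_+}.
\]
By \eqref{eq:levels}, the sum over $r$ is at most $40B_a$.
\end{proof}

\subsection{Balanced sampling scheme}\label{sec:sampler}

The \textsc{AlphaSample} procedure of \citet{CHK16} plays uniformly among the actions not yet observed, and collects one sample of each in $O(\alpha\log K)$ rounds.
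Repeating it $n$ times pays the logarithm $n$ times.
Algorithm~\ref{alg:sample} collects all $n$ samples together, and gives more weight to the actions that lag behind.
This is the usual multiplicative-weights approach to covering problems \citep[see][]{AHK12}.

\begin{algorithm}[ht]
\caption{\textsc{BalancedSample}$(A,n)$}\label{alg:sample}
\begin{algorithmic}
\STATE \textbf{initialize} $N(v)\gets0$ for all $v\in A$
\WHILE{$U=\{v\in A:N(v)<n\}$ is nonempty}
\STATE Play $u\in U$ with probability $p(u)$ proportional to $2^{-N(u)}$
\STATE For each observed $v\in U$, record its loss and increase $N(v)$ by one
\ENDWHILE
\STATE \textbf{return} the average $m(v)$ of the recorded losses of each $v\in A$
\end{algorithmic}
\end{algorithm}

We cannot search the hidden graph for an action that observes much of the weight.
The following weighted form of Tur\'an's theorem, due to \citet{MS65} for undirected graphs, shows that a random draw from the weights does well enough.

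\begin{lemma}\label{lem:ms}
Let $G$ be a directed graph with all self-loops and independence number at most $a$.
Every distribution $p$ on its vertices satisfies $\sum_{u\to v}p(u)p(v)\ge1/(2a)$.
\end{lemma}

\begin{proof}
Restrict $G$ to the support of $p$.
Let $P(v)$ be the mass of the vertices joined to $v$ in either direction, including $v$.
Give each $v$ an independent exponential clock of rate $p(v)$.
The vertices that ring before all their neighbors form an independent set, of expected size $\sum_vp(v)/P(v)$.
This sum is thus at most $a$, and the Cauchy--Schwarz inequality gives $\sum_vp(v)P(v)\ge1/a$.
Finally, $\sum_vp(v)P(v)\le2\sum_{u\to v}p(u)p(v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Part (a) holds because playing $u$ increases $N(u)$.

For (b), let $I_t$ indicate that a loss of $v$ is recorded on round $t$.
It is determined by the past, $G_t$ and $v_t$.
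By Hoeffding's lemma, for every real $\eta$ the process
$\exp\bigl(\sum_{s\le t}I_s(\eta(\ell_s(v)-\mu(v))-\eta^2/8)\bigr)$
is a nonnegative supermartingale.
When the call finishes, $\sum_sI_s=n$.
Optional stopping and Markov's inequality with $\eta=\pm4x$ give the claim.

For (c), let $\Phi=\sum_{v\in U}2^{n-N(v)}$, which is zero once the call has finished.
The term of $v$ equals $p(v)\Phi$, and it loses at least half of its value when $v$ is observed.
By Lemma~\ref{lem:ms}, the expected decrease of $\Phi$ in a round is at least $\frac12\Phi\sum_{u\to v}p(u)p(v)\ge\Phi/(4a)$.
Hence after $12an$ rounds,
\[
\E\Phi\le K2^ne^{-3n}\le ae^{-n},
\]
where we used $K/a\le e^n$.
From then on, the call needs at most $\sum_{v\in U}(n-N(v))\le\Phi$ more rounds.
By Markov's inequality, this exceeds $an$ with probability at most $e^{-n}$.
\end{proof}

\section{Beyond Stochastic Losses}\label{sec:audit}

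We now prove Theorem~\ref{thm:upper}.
We use one external result: for every horizon $n$, the INF algorithm of \citet{AB09} uses only the losses of its own actions, and has regret $O(\sqrt{Kn})$ on every fixed sequence of loss vectors in $[0,1]^K$.

The thresholds of Algorithm~\ref{alg:search} split the regret against an action $v$ into
\[
\sum_t\bigl(\ell_t(v_t)-\theta_t\bigr)+\sum_t\bigl(\theta_t-\ell_t(v)\bigr).
\]
The learner observes the first sum.
To control the second, Algorithm~\ref{alg:audit} occasionally \emph{audits} $v$ by playing it directly, which gives an observation that no graph can censor.
It keeps a balance $x_t(v)$ that starts at $24D$, and from which it subtracts an unbiased estimate of the second sum, less an allowance of $D/T$ per round.
The audit probability is inversely proportional to the square of the balance, as are the sampling probabilities in INF.
It starts at order $T/D^2$ and falls as $v$ proves to be bad.
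If the first sum or the audit probabilities become large, the algorithm switches to INF.

\begin{algorithm}[ht]
\caption{Threshold search with audits}\label{alg:audit}
\begin{algorithmic}
\STATE \textbf{input} $D$ with $\sqrt{KT}\le D\le T$
\STATE \textbf{initialize} a copy of Algorithm~\ref{alg:search} with horizon $T$; \ $S_0\gets0$; \ $x_1(v)\gets24D$ for all $v$
\FOR{$t=1,\dots,T$}
\STATE $p_t(v)\gets144T/x_t(v)^2$ for all $v$, \ and \ $Q_t\gets\sum_vp_t(v)$
\STATE \textbf{if} $Q_t>1/2$ or $S_{t-1}>D$ \textbf{then} switch to INF for all remaining rounds
\STATE Let $\theta_t$ be the threshold of the copy's next round
\STATE Draw $J_t=v$ with probability $p_t(v)$, and $J_t=0$ with probability $1-Q_t$
\STATE \textbf{if} $J_t=0$ \textbf{then} let the copy play this round \textbf{else} play $v_t=J_t$ and leave the copy paused
\STATE $x_{t+1}(v)\gets x_t(v)+\ell_t(v)\ind{J_t=v}/p_t(v)-\theta_t+D/T$ for all $v$
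\STATE $S_t\gets S_{t-1}+\ell_t(v_t)-\theta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\sigma$ be the number of rounds played before the switch, with $\sigma=T$ if there is none.
The event $\{t\le\sigma\}$ is determined before round $t$.
We define $Q_{\sigma+1}$ by the formula above also when $\sigma=T$.
Since $Q_1=KT/(4D^2)\le1/4$, we have $\sigma\ge1$.
For $t\le\sigma$, the inequality $p_t(v)\le1/2$ gives $|x_t(v)|>2$.
A balance falls by at most $1$ per round, so by induction
\begin{equation}\label{eq:positive}
x_t(v)>2\quad\text{for }t\le\sigma,\qquad\text{and}\qquad x_{\sigma+1}(v)>1 .
\end{equation}

The audit probabilities are chosen so that the noise in a balance, per round, is of order $x_t(v)/\sqrt T$.
Over $T$ rounds it then inflates negative moments of the balance by only a constant factor.
This lets us avoid a union bound over actions or rounds, which would cost a logarithm.
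Write $\E_t$ for expectation given the history before round $t$.

\begin{lemma}\label{lem:drift}
In the stochastic setting, for $t\le\sigma$, $v\in V$ and $k\in\{1,2\}$,
\[
\E_t\bigl[x_{t+1}(v)^{-k}\bigr]\le\Bigl(1+\frac1T\Bigr)x_t(v)^{-k}-k\,x_t(v)^{-k-1}\Bigl(\mu(v)-\theta_t+\frac DT\Bigr).
\]
\end{lemma}

\begin{proof}
Let $x=x_t(v)$ and $\xi=x_{t+1}(v)-x$.
By \eqref{eq:positive}, $\xi\ge-1\ge-x/2$.
On $[x/2,\infty)$, half the second derivative of $y\mapsto y^{-k}$ is at most $48x^{-k-2}$.
Hence
\[
(x+\xi)^{-k}\le x^{-k}-kx^{-k-1}\xi+48x^{-k-2}\xi^2 .
\]
We have $\E_t\xi=\mu(v)-\theta_t+D/T$.
Since $|\theta_t-D/T|\le1$ and $p_t(v)\le1/2$, we also have $\E_t\xi^2\le2/p_t(v)+2\le3/p_t(v)=x^2/(48T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Adversarial losses.}
Fix an action $v$.
By \eqref{eq:positive} and the unbiasedness of the updates,
\[
0\le\E\,x_{\sigma+1}(v)=24D+\E\sum_{t\le\sigma}\bigl(\ell_t(v)-\theta_t+D/T\bigr).
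\]
Thus $\E\sum_{t\le\sigma}(\theta_t-\ell_t(v))\le25D$.
Also $\sum_{t\le\sigma}(\ell_t(v_t)-\theta_t)=S_\sigma\le S_{\sigma-1}+1\le D+1$.
Given the history up to the switch, INF faces a fixed loss sequence, and adds $O(\sqrt{KT})=O(D)$.
The total is $O(D)$, whatever the graphs.

\emph{Stochastic losses.}
Let $B=B_\alpha+KT/D$, and define
\[
Z=\max_{t\le\sigma}(\theta_t-\mu^\star)_+,\qquad
W=\E\sum_{t\le\sigma}\ind{J_t=0}(\mu(v_t)-\theta_t)_+,\qquad
H=\E\sum_{t\le\sigma}\sum_vp_t(v)\Delta_v .
\]
The rounds played by the copy contribute at most $W+T\,\E Z$ to the regret, and the audits contribute $H$.
Therefore
\begin{equation}\label{eq:total}
R_T\le W+T\,\E Z+H+O(\sqrt{KT})\cdot\Pr[\sigma<T].
\end{equation}

Whether a round goes to the copy is decided before the copy's own draw, and independently of that round's losses.
So the copy plays a game of the kind considered in Section~\ref{sec:sto}, which we extend to $T$ rounds if necessary.
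Each $\theta_t$ with $t\le\sigma$ is the threshold of one of these $T$ rounds.
Theorem~\ref{thm:thresholds} gives
\begin{equation}\label{eq:base}
W=O(B)\qquad\text{and}\qquad T\,\E Z=O(B).
\end{equation}

\emph{The cost of the audits.}
Let $\Psi_t=\sum_v144T/x_t(v)$, so that $\Psi_1=6KT/D$.
Apply Lemma~\ref{lem:drift} with $k=1$, write $\mu(v)-\theta_t=\Delta_v-(\theta_t-\mu^\star)$, and use $Q_t\le1$.
For $t\le\sigma$ this gives
\[
\E_t\Psi_{t+1}\le(1+1/T)\Psi_t-\sum_vp_t(v)\Delta_v+(\theta_t-\mu^\star)_+ .
\]
Multiply by $(1+1/T)^{-t}\in[1/e,1]$, sum over $t\le\sigma$, and take expectations.
The terms in $\Psi$ telescope, and $\Psi_{\sigma+1}\ge0$, so
\begin{equation}\label{eq:H}
H\le e\,(\Psi_1+T\,\E Z)=O(B).
\end{equation}

\emph{The probability of switching.}
A switch requires $Q_{\sigma+1}>1/2$ or $S_\sigma>D$.
Let $\tau$ be the first $t$ such that $t=\sigma+1$ or $\theta_t>\mu^\star+D/T$.
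For $t<\tau$ we have $\mu(v)-\theta_t+D/T\ge0$ for all $v$.
By Lemma~\ref{lem:drift} with $k=2$, the process $(1+1/T)^{-(t-1)}Q_t$ stopped at $\tau$ is a supermartingale, so $\E Q_\tau\le eQ_1$.
If $Z\le D/T$ then $\tau=\sigma+1$.
Markov's inequality now gives
\[
\Pr[Q_{\sigma+1}>1/2]\le2eQ_1+\Pr[Z>D/T]\le\frac{eKT}{2D^2}+\frac{T\,\E Z}{D}=O(B/D).
\]

For the other condition, write
\[
S_\sigma\le\sum_{t\le\sigma}\bigl(\ell_t(v_t)-\mu(v_t)\bigr)+\sum_{t\le\sigma}(\mu(v_t)-\theta_t)_+ .
\]
The first sum is a stopped martingale with second moment at most $T$.
In the second sum, the copy's rounds contribute $W$ in expectation.
An audit round contributes at most $\Delta_{v_t}+(\mu^\star-\theta_t)_+$.
Since $Q_t\le1-Q_t$ for $t\le\sigma$, and $\mu^\star\le\mu(v_t)$,
\[
\E\sum_{t\le\sigma}\ind{J_t\ne0}(\mu^\star-\theta_t)_+\le\E\sum_{t\le\sigma}\ind{J_t=0}(\mu^\star-\theta_t)_+\le W .
\]
Hence $\E(S_\sigma)_+\le\sqrt T+2W+H=O(B)$, and $\Pr[S_\sigma>D]=O(B/D)$.

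We have shown that $\Pr[\sigma<T]=O(B/D)$.
Since $\sqrt{KT}\le D$, the last term of \eqref{eq:total} is $O(B)$.
By \eqref{eq:base} and \eqref{eq:H}, so are the others.
\end{proof}

\section{Additional proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
Suppose the learner plays $u$.
For $v\ne u$, let $Y_v=\ell(v)$ if $u\to v$, and $Y_v=\bot$ otherwise.
The feedback consists of $\ell(u)$ and $(Y_v)_{v\ne u}$.
Condition on $(c(u),\ell(u))$.
By \eqref{eq:edges} and the independence of the pairs, the variables $Y_v$ are then independent, and $Y_v=i$ with probability
\[
c(u)\cdot\E\bigl[c(v)\ind{\ell(v)=i}\bigr],\qquad i\in\{0,1\}.
\]
These expectations are the same under $\Pr_0$ and $\Pr_w$; for $v=w$ they equal $7/16$, as in Figure~\ref{fig:law}.
So the conditional law of the feedback is the same in both environments.

If $u\ne w$, the law of $(c(u),\ell(u))$ is also the same, which proves the first claim.
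If $u=w$, the data-processing inequality bounds the divergence by that between the two laws of $(c(w),\ell(w))$, which is
\[
-\tfrac14\log\bigl(1-(32\epsilon)^2\bigr)-\tfrac14\log\bigl(1-(24\epsilon)^2\bigr)\le\tfrac13(32^2+24^2)\epsilon^2\le534\epsilon^2 .
\]
Here we used $-\log(1-y)\le4y/3$ for $0\le y\le1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Use the environments of Section~\ref{sec:lower}, with either rule, and with $\epsilon=4D/T\le1/64$.
Let $T_v$ be the number of plays of $v$.
Each environment is a mixture of adversarial instances in the class under consideration, so the expected regret against any fixed action is at most $D$.
Comparing with action $1$ under $\Pr_0$, and with action $w$ under $\Pr_w$, gives
\[
\epsilon\,\E_0[T-T_1]\le D\qquad\text{and}\qquad\epsilon\,\E_w[T_1]\le D .
\]
Thus $\E_0[T_1]\ge3T/4$ and $\E_w[T_1]\le T/4$.
The laws of the sequence of actions and observations under $\Pr_0$ and $\Pr_w$ are therefore at total variation distance at least $1/2$.
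By Pinsker's inequality, their KL divergence is at least $1/2$.
By the chain rule and Lemma~\ref{lem:hide}, it is at most $534\epsilon^2\,\E_0[T_w]$.
Hence the regret under $\Pr_0$ is
\[
\epsilon\sum_{w=2}^K\E_0[T_w]\ge\frac{K-1}{1068\,\epsilon}=\frac{(K-1)T}{4272\,D}\ge\frac{KT}{10^4D}.
\]
Under $\Pr_0$ the graphs are independent of the i.i.d.\ losses.
Some fixed sequence of graphs therefore gives at least this regret, and it defines a stochastic instance.

For the second statement, suppose the adversarial regret is below $T/256$, and let $D\le T/256$ be any larger number.
The stochastic regret is also at most $D$, so $D\ge KT/(10^4D)$, that is, $D\ge\sqrt{KT}/100$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:sto}}

\begin{proof}
Let $k=\max\{\alpha,2\}$, and partition $V$ into $k$ groups, each of size at least $m=\lfloor K/k\rfloor$.
If $\alpha\ge2$, let the graph be the disjoint union of cliques on the groups.
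If $\alpha=1$, let it be complete.
Let $P$ be the environment in which all losses are independent Bernoulli$(1/2)$.
Choose a group $g$ whose number of plays $T_g$ has mean at most $T/k$ under $P$.
By Markov's inequality, the event $\mathcal E=\{T_g\le3T/(2k)\}$ has $P[\mathcal E]\ge1/3$.

Let $P'$ be the mixture in which a uniformly random action of $g$ has its mean loss lowered by
\[
\epsilon=\min\Bigl\{\frac12,\ \sqrt{\frac{\alpha\log(1+m/9)}{6T}}\Bigr\}.
\]
Generate the observed losses of $g$ from a list of i.i.d.\ vectors, using the next vector whenever the group is observed.
The event $\mathcal E$ depends on this list only through its first $n=\lfloor3T/(2\alpha)\rfloor$ vectors.
Indeed, for $\alpha\ge2$ it is the event that vector $n+1$ is never requested, and for $\alpha=1$ we have $n\ge T$.

The likelihood ratio of $P'$ to $P$ on these $n$ vectors is an average of $|g|\ge m$ variables.
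Under $P$ they are independent, with mean $1$ and second moment $(1+4\epsilon^2)^n\le1+m/9$.
The ratio thus has variance at most $1/9$, so the total variation distance is at most $1/6$, and $P'[\mathcal E]\ge1/6$.
On $\mathcal E$, at least $T/4$ rounds are played outside $g$.
Some instance in the mixture therefore has regret at least $\epsilon T/24$.

Finally, $eK/\alpha\le2e(1+m)\le(1+m)^4$.
Hence $\log(1+m/9)\ge\frac19\log(1+m)\ge\frac1{36}\log(eK/\alpha)$, and $\epsilon T=\Omega(\min\{T,B_\alpha\})$.
\end{proof}

\end{document}
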